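\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rms}{rms}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\eps}{\epsilon}
\newcommand{\et}{\epsilon_{\mathrm{test}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{When the Attack Becomes the Trigger:\\ A High-Dimensional Theory of Catastrophic Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-step adversarial training can fail abruptly: robust accuracy falls to zero while accuracy against the training attack rises to one. This \emph{catastrophic overfitting} has been studied experimentally since 2020, but to our knowledge it has not been derived from the training dynamics of any network. We derive it for a residual ReLU network with a random hidden layer, trained with the fast gradient sign method on a high-dimensional $K$-class Gaussian mixture. For $K\ge3$ we prove that (i) robust accuracy stays optimal until time $\Lambda_\star^{-1}\log(1/\sigma)+O(1)$ and then collapses, where $\sigma$ is the initial scale of the hidden branch and $\Lambda_\star$ is explicit; (ii) clean accuracy is Bayes optimal throughout; and (iii) hidden units specialise to single classes and learn to read the label from the perturbation. The same network does not collapse with two classes, or when trained with an exact attack. Our starting point is the observation of Flynn, Goldhirsh, Keating and Seroussi that a strong backdoor trigger can be fitted with vanishing weights.
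\end{abstract}

\section{Introduction}
Adversarial training replaces each input by its worst perturbation in a small ball~\cite{madry}. Finding that perturbation is expensive, so it is often approximated by one step of the fast gradient sign method (FGSM)~\cite{goodfellow}. Wong, Rice and Kolter~\cite{wong} found that such training can proceed normally for many epochs and then lose all robustness at once. Many remedies have followed, but the cause is still described as poorly understood~\cite{ortiz} and as lacking a systematic explanation~\cite{zhao}.

We approach the problem through the theory of backdoors. Flynn et al.~\cite{flynn} showed that a regularised linear model fits a trigger of strength $\alpha$ with a weight that vanishes as $\alpha\to\infty$. The triggered samples then cost nothing, and the weight has no effect on clean predictions. An FGSM perturbation in dimension $p$ has norm of order $\sqrt p$ and depends on the label, so it could act as a very strong trigger. No adversary designs it, however. It is computed from the weights and changes whenever they do.
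\textit{Can a network plant a backdoor in itself?}

\paragraph{Motivating evidence from deep networks.}
He et al.~\cite{he} report the following for ResNet-18 on CIFAR-10 at radius $8/255$. (i) Accuracy under a multi-step attack falls from $41.5\%$ to $0.1\%$, while FGSM accuracy rises from $50.0\%$ to $99.3\%$. Doubling the radius moves the collapse from epoch 23 to epoch 10. (ii) Clean accuracy barely moves, from $75.2\%$ to $75.9\%$. (iii) A few channels come to recognise the perturbation, and an FGSM step computed with an arbitrary label often produces that label as the prediction.
\textit{Do these effects follow from the training rule alone?}

\subsection{Our contributions}
We prove a counterpart of each observation in a solvable model. We first reduce FGSM training by stochastic gradient descent (SGD) to a deterministic system (Theorem~\ref{thm:proxy}), and then obtain results in three settings.
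\textbf{(i) Gaussian mixture, FGSM training} (Sections~\ref{sec:spec}--\ref{sec:two}): randomly initialised units specialise (Proposition~\ref{prop:spec}), and robustness collapses at an explicit time, within a window of bounded length (Theorem~\ref{thm:main}). This happens exactly when $K\ge3$ (Proposition~\ref{prop:two}).
\textbf{(ii) General data and classifier} (Section~\ref{sec:general}): one extra unit per class destroys the robustness of any bounded classifier that ignores a large block of inputs, provided the classes overlap (Proposition~\ref{prop:general}).
\textbf{(iii) Exact adversarial training} (Section~\ref{sec:exact}): the network of setting (i) stays robust (Proposition~\ref{prop:exact}).

\subsection{Related work}
\paragraph{Catastrophic overfitting.}
Kurakin et al.~\cite{kurakin} noticed that single-step perturbations can leak the label. The collapse has been linked to a loss of local linearity~\cite{af,kim}, to coordinates with tiny input gradients~\cite{zerograd}, and to easy non-robust features~\cite{ortiz}. Pan~\cite{pan} observes that it barely changes the clean function. The hypothesis that the network writes the label into its own perturbation is due to He et al.~\cite{he}, and Zhao et al.~\cite{zhao} interpret this as a backdoor. Both argue from experiments, and our theorems confirm their picture in a model. The rigorous results we know concern gradient alignment at initialisation~\cite{af} and the features that a robust classifier must use~\cite{ortiz}. They do not show that training collapses.

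\paragraph{High-dimensional theory.}
Adversarial training has been analysed for wide networks~\cite{gao}, for random features~\cite{hassani}, and through high-dimensional limits of SGD~\cite{sabelli}. From~\cite{flynn} we take the mechanism of a strong trigger fitted by small weights, and the separation of training strength from test strength. Their trigger is fixed and their learner is a convex minimiser, whereas we must follow a trigger that evolves with the weights. Our comparison with independent particles is the usual mean-field technique~\cite{mei}.

\section{Setting and notation}
\paragraph{Notation.}
Absolute values, signs, positive parts and the product $\odot$ act entrywise. We write $\Pi=I_K-\mathbf 1\mathbf 1^\top/K$, $S$ for the softmax map, and $\ell(u,y)=-\log S(u)_y$. Positive constants $c,C$ may change from line to line.

\paragraph{Clean data.}
The label $y$ is uniform on $[K]$, where $K\ge2$, and $x\mid y\sim\NN(\mu e_y,I_p)$. We call the first $K$ coordinates $z$ the \emph{signal} and the others the \emph{background}. For independent standard Gaussians $G_k$, put
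\[
\Psi(m)=\PP\bigl(G_1+m>\max_{2\le k\le K}G_k\bigr).
\]
The Bayes accuracy is $\Psi(\mu)$. The optimal robust accuracy at $\ell_\infty$ radius $\eps<\mu/2$ is $\Psi(\mu-2\eps)$, by a standard argument. The rule $\arg\max_k z_k$ attains this value, and no rule does better against the perturbation
\[
\tilde z=z-2\eps e_y+\eps\mathbf 1 .
\]

\paragraph{Network.}
Let $W\in\{\pm1\}^{N\times p}$ have independent uniform entries. We keep $W$ fixed and train $\Theta\in\RR^{K\times p}$, $A\in\RR^{K\times N}$ and a scalar gain $\gamma$ (as in~\cite{rezero}) in
\begin{equation}\label{eq:net}
f(x)=\Theta x+\frac{2\gamma}{p}A(Wx)_+
=Lx+\frac\gamma pA|Wx|,
\qquad L:=\Theta+\frac\gamma pAW.
\end{equation}
The features $(Wx/\sqrt p)_+$ are of order one on clean inputs, and their output weights are $B=2\gamma A/\sqrt p$. This is the scale that~\cite{flynn} suggests for a trigger of strength $\sqrt p$.

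\paragraph{Attack and training.}
The FGSM point for label $k$ and radius $\eps$ is
\[
x^{k,\eps}=x+\eps\sign\nabla_x\ell(f(x),k).
\]
Fix a training radius $\eps\in(0,\mu/2)$ and $\lambda>0$. Each iteration draws a fresh sample, computes $\tilde x=x^{y,\eps}$, and takes a gradient step of size $\eta$ on
$\ell(f(\tilde x),y)+\frac\lambda2(\|\Theta\|_F^2+\|B\|_F^2)$, with $\tilde x$ held fixed. Time $t$ means iteration $\lfloor t/\eta\rfloor$.

We write $\Acc_{\rm clean}$ and $\Acc_{\rm FGSM}$ for the test accuracies at $x$ and $x^{y,\eps}$. For a fixed test radius $\et\in(0,\mu/2)$, $\Acc_{\rm rob}$ is the probability that the whole $\ell_\infty$ ball of radius $\et$ about $x$ is classified correctly.

\begin{assumption}[Robust initialisation]\label{ass:init}
Initially $L=(\theta_0\Pi,0)$ with $\theta_0>0$, and $\gamma=\sigma\in(0,1]$. The columns of $\sqrt N A$ are independent $\NN(0,\sigma^2\Pi/(K-1))$ vectors, independent of $W$.
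\end{assumption}

Thus the linear part starts at an optimal robust classifier, and the rest is small and random.

\begin{assumption}[Asymptotics]\label{ass:lim}
All other quantities are fixed while $\eta\to0$, then $p\to\infty$, then $N\to\infty$. ``With high probability'' means with probability tending to one in this iterated limit.
\end{assumption}

\subsection{Mean-field proxy for FGSM training}
The limiting state is a scalar $\theta$ and a random zero-sum vector $a\in\RR^K$, which represents the output weights of a typical unit. Put $\bar\eps=\eps\sqrt{2(K-1)/\pi}$ and define
\[
h^k=\frac{e_k-S(\theta z)}{\|e_k-S(\theta z)\|},\qquad h=h^y,\qquad
b(h)=\bar\eps\,\EE_a\bigl[a\,|h^\top a|\bigr],\qquad
g=e_y-S\bigl(\theta\tilde z+b(h)\bigr).
\]
Here $h$ is the normalised residual at the clean point and $g$ is the residual at the perturbed point. The proxy dynamics are
\begin{equation}\label{eq:ode}
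\dot\theta=\frac{\EE_{y,z}[g^\top\tilde z]}{K-1}-\lambda\theta,
\qquad
\dot a=V(a):=\bar\eps\,\EE_{y,z}\bigl[g\,|h^\top a|\bigr],
\end{equation}
with $\theta(0)=\theta_0$ and $a(0)\sim\NN(0,\sigma^2\Pi/(K-1))$. We write $\beta=(\EE\|a\|^2)^{1/2}$.

\begin{theorem}[Mean-field proxy]\label{thm:proxy}
Under Assumptions~\ref{ass:init} and~\ref{ass:lim}, fix $t\ge0$, $k\in[K]$ and $\eps'>0$. At time $t$, both $\gamma$ and $\|A\|_F$ tend to $\beta$ in probability. For a test sample $x$,
\begin{align}
f(x)&=\theta\Pi z+o_\PP(1),\label{eq:clean}\\
f(x^{k,\eps'})&=\theta\Pi(z-2\eps'e_k)+\frac{\eps'}{\eps}\,b(h^k)+o_\PP(1),\label{eq:fgsm}\\
\sup_{\|x'-x\|_\infty\le\eps'}\|f(x')-\theta\Pi z'\|&\le\eps'\beta^2+o_\PP(1),\label{eq:ball}
\end{align}
where $z'$ is the signal part of $x'$.
\end{theorem}

\begin{proof}[Proof sketch]
Adversarial training pulls the background columns of $L$ to zero on a time scale $1/p$. The hidden branch, however small, then decides the sign of the input gradient on the background. The resulting perturbation moves the hidden features by order $\sqrt p$, which overwhelms their clean values. Consequently $\gamma|W\tilde x|/p\approx\bar\eps|A^\top h|$, and this gives~\eqref{eq:ode}. Appendix~\ref{app:proxy} contains the full proof.
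\end{proof}

\section{Main results}
We first describe the three phenomena and then state them precisely.

\paragraph{Robust accuracy collapses abruptly.}
The hidden branch grows exponentially from its initial scale $\sigma$. It has almost no effect for a time of order $\log(1/\sigma)$, and it dominates the perturbed logits a bounded time later. \emph{Formally:} this is Theorem~\ref{thm:main}(i) and (ii).

\paragraph{Clean accuracy does not change.}
The output weights $B$ are of order $p^{-1/2}$. They appear in~\eqref{eq:fgsm} but not in~\eqref{eq:clean}, and the penalty on them disappears from~\eqref{eq:ode}. As in~\cite{flynn}, the trigger is fitted for free. \emph{Formally:} this is Theorem~\ref{thm:main}(iii).

\paragraph{Hidden units learn to read the label.}
A unit with $a\propto\Pi e_k$ responds to the perturbation in proportion to $|h_k|$. Every softmax residual satisfies
\begin{equation}\label{eq:key}
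h_y=\sum_{k\ne y}|h_k|,\qquad\text{with all terms positive.}
\end{equation}
If $K\ge3$, the label is therefore the unique largest coordinate of $|h|$, even on a misclassified input. If $K=2$, the two coordinates tie. \emph{Formally:} see Propositions~\ref{prop:spec} and~\ref{prop:two}.

\subsection{Specialisation of the hidden units}\label{sec:spec}
Let $\mathcal R=\{s\Pi e_k:s\ge0,\ k\in[K]\}$ be the set of units that vote for a single class. Define
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\frac{\bar\eps}{K-1}\EE\bigl[g^\top|h|\bigr]
=\frac{\bar\eps}{K-1}\EE\sum_{k\ne y}|g_k|\,(h_y-|h_k|),
\qquad \tau(t)=\int_0^t\Lambda .
\end{equation}
By~\eqref{eq:key}, $\Lambda>0$ when $K\ge3$.

\begin{proposition}[Specialisation]\label{prop:spec}
Let $K\ge3$. With constants depending only on $K$, at all times,
\[
c\,\sigma e^{\tau}\le\beta\le C\sigma e^{\tau},
\qquad
\EE\dist(a,\mathcal R)^2\le C\beta^2e^{-\tau/K}.
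\]
Moreover, for every zero-sum unit vector $h$,
\begin{equation}\label{eq:decode}
\Bigl\|b(h)-\frac{\bar\eps\beta^2}{K-1}\Pi|h|\Bigr\|\le C\bar\eps\beta^2e^{-\tau/(2K)} .
\end{equation}
\end{proposition}

\begin{proof}[Proof sketch]
Symmetry between the classes expresses $V$ as a sum of transfers between pairs of coordinates. A convexity bound reduces these to triples of coordinates. It follows that $\dist(a,\mathcal R)$ grows at rate at most $(1-\frac1{2K})\Lambda$, whereas the component along $\mathcal R$ grows at rate $\Lambda$. See Appendix~\ref{app:spec}.
\end{proof}

\subsection{Collapse at an explicit time}
Let $\theta_\star$ minimise the strongly convex function
\[
R(\theta)=\frac{\EE\,\ell(\theta\tilde z,y)}{K-1}+\frac\lambda2\theta^2.
\]
It is positive because $R'(0)=-(\mu-2\eps)/K$. Let $g_\star=e_y-S(\theta_\star\tilde z)$, let $h_\star$ be $h$ at $\theta=\theta_\star$, and for $K\ge3$ set
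\[
\Lambda_\star(\eps)=\eps\sqrt{\frac{2}{\pi(K-1)}}\;\EE\bigl[g_\star^\top|h_\star|\bigr],
\qquad
T_\sigma=\frac{\log(1/\sigma)}{\Lambda_\star(\eps)}.
\]

\begin{theorem}[Catastrophic overfitting]\label{thm:main}
Let $K\ge3$ and $\delta>0$, and adopt Assumptions~\ref{ass:init} and~\ref{ass:lim}. There is $s<\infty$, independent of $\sigma$, such that the following hold with high probability at each fixed time $t\ge0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $t\le T_\sigma-s$, then $\Acc_{\rm rob}\ge\Psi(\mu-2\et)-\delta$ and $|\Acc_{\rm FGSM}-\Psi(\mu-2\eps)|\le\delta$.
\item If $t\ge T_\sigma+s$, then $\Acc_{\rm rob}\le\delta$ and $\Acc_{\rm FGSM}\ge1-\delta$. Indeed, with probability at least $1-\delta$ over $x$, the point $x^{k,\et}$ is assigned to class $k$ for every $k\in[K]$.
\item For every $t$, $\Acc_{\rm clean}\ge\Psi(\mu)-\delta$.
\end{enumerate}
\end{theorem}

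After the collapse, the network is more accurate on FGSM points than any classifier can be on clean points. It also contains a backdoor to every class.

\begin{proof}[Proof sketch]
While $\beta$ is small, $\theta$ approaches $\theta_\star$, so $\beta\asymp\sigma e^{\Lambda_\star t}$ and~\eqref{eq:ball} gives (i). Once $\beta$ is large, \eqref{eq:fgsm} and~\eqref{eq:decode} show that the prediction is the largest coordinate of $|h^k|$, which is $k$. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[A stronger training attack can be worse]
Let $K\ge3$, $\delta>0$ and $0<\eps_1<\Lambda_\star(\eps)$, so that $\eps_1<\eps$. For all small $\sigma$ there is a training time at which, with high probability, radius $\eps_1$ gives $\Acc_{\rm rob}\ge\Psi(\mu-2\et)-\delta$ and radius $\eps$ gives $\Acc_{\rm rob}\le\delta$.
\end{corollary}

\begin{proof}
Since $g^\top|h|\le1$, every radius $\eps'$ satisfies $\Lambda_\star(\eps')<\eps'$. Hence $\Lambda_\star(\eps_1)<\Lambda_\star(\eps)$, and the gap between the two collapse times diverges as $\sigma\to0$.
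\end{proof}

\subsection{Two classes}\label{sec:two}
\begin{proposition}[No collapse with two classes]\label{prop:two}
Let $K=2$, under Assumptions~\ref{ass:init} and~\ref{ass:lim}. There is $C$, independent of $\sigma$ and $t$, such that $\Acc_{\rm rob}\ge\Psi(\mu-2\et)-C\sigma^2$ with high probability at each fixed time $t$.
\end{proposition}

\begin{proof}
Zero-sum vectors form a line, so $|h^\top a|=\|a\|$. Symmetry gives $\EE g=0$, hence $V=0$ and $\beta\equiv\sigma$. Lemma~\ref{lem:theta} bounds $\theta$ below, and~\eqref{eq:ball} gives the claim.
\end{proof}

\subsection{General data and a general classifier}\label{sec:general}
If each class has its own unit from the start, neither symmetry nor a Gaussian signal is needed. In this subsection only, let $(z,y)$ have any law with $\PP(y=k\mid z)\ge\pi_0>0$ for all $k$. Let $x=(z,n)$, where $n\sim\NN(0,I_p)$ is independent of $(z,y)$. Take any fixed, bounded, differentiable map $f_0$ into $\RR^K$ and a standard Gaussian matrix $W\in\RR^{K\times p}$, and set
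\[
f(x)=f_0(z)+\frac1p\,\alpha\odot|Wn|.
\]
For small $\alpha\in(0,\infty)^K$ this is a small change to $f_0$, even on perturbed inputs.

\begin{proposition}[Collapse without symmetry]\label{prop:general}
Let $K\ge3$ and $\et=\eps>0$. Train only $\alpha$, without a penalty, from any positive vector. As $\eta\to0$ and then $p\to\infty$, the averages of $1-\Acc_{\rm FGSM}$ and $\Acc_{\rm rob}$ over $[0,T]$ are at most $CT^{-1/2}\log T$ with high probability. Here $T\ge2$ and $C$ does not depend on $T$.
\end{proposition}

\begin{proof}[Proof sketch]
By~\eqref{eq:key}, $\sum_k\log\alpha_k$ increases at a rate at least proportional to the FGSM error divided by $\|\alpha\|$. Meanwhile $\|\alpha\|^2$ grows at most linearly. See Appendix~\ref{app:general}.
\end{proof}

\section{Comparing single-step and exact adversarial training}\label{sec:exact}
We return to the network~\eqref{eq:net} and change only the attack.

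\begin{proposition}[Exact training does not collapse]\label{prop:exact}
Adopt Assumptions~\ref{ass:init} and~\ref{ass:lim} with $\theta_0=\theta_\star$. Let each training point $\tilde x$ maximise the loss over the $\ell_\infty$ ball of radius $\eps$. For every $\delta>0$ there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and each fixed $t$, $\Acc_{\rm rob}\ge\Psi(\mu-2\et)-\delta$ with high probability.
\end{proposition}

The proof is in Appendix~\ref{app:exact}.

\paragraph{Why the two methods differ.}
An exact attack can always leave the background untouched, which silences the hidden branch. The branch therefore cannot lower the training loss. FGSM takes a full step on every background coordinate, however small the gradient there, and never checks whether the step increased the loss. It keeps supplying the trigger after the network has learnt to read it.

\section{Conclusion and limitations}
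We derived catastrophic overfitting from the dynamics of FGSM training. The perturbation acts as a strong trigger, which is fitted by weights too small to affect the penalty or the clean predictions. With at least three classes, the size of the residual identifies the label, and random hidden units learn to exploit this.

The main theorem concerns a symmetric mixture, a fixed first layer and a start at a robust classifier. Its limits are iterated and we give no rates. Proposition~\ref{prop:two} does not exclude collapse in other binary models, or on time scales that grow with $N$. We prove nothing about deep convolutional networks.

\paragraph{Future work.}
Natural next steps are to train the first layer, to treat random starts and multi-step attacks, and to let the width grow in proportion to the dimension.

\appendix

\section{Proofs for the proxy dynamics}
Constants in this appendix do not depend on $\sigma$ or $t$.

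\subsection{Basic properties}
The vector $h$ is the normalisation of $e_y$ minus the softmax of the other $K-1$ logits. It is therefore a Lipschitz function of the logits, and
\begin{equation}\label{eq:hmin}
\min_k|h_k|\ge e^{-2|\theta|\|z\|}/(\sqrt2K).
\end{equation}
The right side of~\eqref{eq:ode} is locally Lipschitz on $\RR\times L^2$ and has linear growth, so there is a unique global solution. Since $\|V(a)\|\le\sqrt2\,\bar\eps\|a\|$, the ratio $\|a(t)\|/\|a(0)\|$ lies between $e^{-Ct}$ and $e^{Ct}$.

By uniqueness, the laws of $a$ and of $(y,z,h,g)$ are invariant under permutations of the classes. A permutation-invariant matrix with zero column sums is a multiple of $\Pi$. Hence
\begin{equation}\label{eq:sym}
\EE[aa^\top]=\frac{\beta^2}{K-1}\Pi,\qquad
\EE[g\tilde z^\top]=\frac{\EE[g^\top\tilde z]}{K-1}\Pi,\qquad
\EE[gh^\top]=\frac{\EE[g^\top h]}{K-1}\Pi .
\end{equation}

\begin{lemma}\label{lem:theta}
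We have $0<\theta\le C$ at all times. For each $\Gamma$ there is $c_\Gamma>0$ with two properties: $\theta(t)\ge c_\Gamma$ if $\beta\le\Gamma$ on $[0,t]$; and, for $K\ge3$, $\Lambda(t)\ge c_\Gamma$ if $\beta(t)\le\Gamma$.
\end{lemma}

\begin{proof}
The upper bound follows from $\dot\theta\le C-\lambda\theta$. At $\theta=0$, the vectors $h$ and $g$ depend only on $y$. Since $\|b\|\le\bar\eps\beta^2$, the drift there is
\[
\dot\theta=\frac{(\mu-2\eps)\,\EE g_y}{K-1}\ge c\,e^{-C\beta^2}.
\]
For fixed $a$, the drift is $C(1+\beta^2)$-Lipschitz in $\theta$. It is thus positive on an interval $[0,c_\Gamma]$ while $\beta\le\Gamma$. Taking $c_\Gamma\le\theta_0$ proves both lower bounds on $\theta$.

If $K\ge3$, $\beta\le\Gamma$ and $\|z\|\le1$, then $|g_k|$ and $h_y-|h_k|$ are bounded below for $k\ne y$, by~\eqref{eq:key} and~\eqref{eq:hmin}. The integrand in~\eqref{eq:Lambda} is non-negative everywhere, so $\Lambda$ is bounded below.
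\end{proof}

\subsection{Proof of Proposition~\ref{prop:spec}}\label{app:spec}
Fix a zero-sum vector $a$, and relabel the classes so that $a_1\ge\dots\ge a_K$. Write
\[
a=\tfrac{K}{K-1}a_1\Pi e_1+u .
\]
Then $u_1=0$, $\sum_ju_j=0$, and $a_j-u_j$ is the same for all $j>1$. Also
$\dist(a,\mathcal R)^2=\|u\|^2=\|a\|^2-\frac K{K-1}a_1^2$.

\begin{lemma}\label{lem:flux}
For $K\ge3$,
\[
|V_1(a)-\Lambda a_1|\le4\Lambda\|u\|,
\qquad
u^\top V(a)\le\bigl(1-\tfrac1{2K}\bigr)\Lambda\|u\|^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Transfers between pairs.}
Since $g=\sum_{j\ne y}|g_j|(e_y-e_j)$, we have $V_i=\sum_{j\ne i}J_{ij}$, where
\[
J_{ij}=-J_{ji}=\bar\eps\,\EE\bigl[(\mathbf 1_{y=i}|g_j|-\mathbf 1_{y=j}|g_i|)\,|h^\top a|\bigr].
\]
On $\{y=i\}$ write $h=h_i(e_i-\rho e_j-(1-\rho)r)$. Here $\rho=|h_j|/h_i\in(0,1)$, and $r$ is a probability vector supported outside $\{i,j\}$. Exchanging the classes $i$ and $j$ in the second term gives
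\[
J_{ij}=\bar\eps\,\EE\bigl[\mathbf 1_{y=i}|g_j|\,h_i\,(|X+Y|-|X-Y|)\bigr],
\]
with $X=(1-\rho)(\frac{a_i+a_j}2-r^\top a)$ and $Y=(1+\rho)\frac{a_i-a_j}2$.

Let $\clip(\,\cdot\,;m)$ denote projection onto $[-m,m]$. For $Y\ge0$ we have $|X+Y|-|X-Y|=\clip(2X;2Y)$. Thus, for $i<j$,
\begin{equation}\label{eq:J}
J_{ij}=\frac\Lambda K\Bigl\langle\clip\bigl(a_i+a_j-2r^\top a;\ M(a_i-a_j)\bigr)\Bigr\rangle,
\qquad M=\frac{1+\rho}{1-\rho}\ge1.
\end{equation}
The brackets denote the average with weight $\bar\eps\,\mathbf 1_{y=i}|g_j|(h_i-|h_j|)$, normalised to have mass one. By symmetry and~\eqref{eq:Lambda}, the unnormalised mass is $\Lambda/K$. Symmetry also gives $\langle r_k\rangle=1/(K-2)$ for $k\ne i,j$.

\medskip\noindent\textbf{Step 2: Pairs containing the top class.}
For $i=1$ the lower clipping is inactive, because $r^\top a\le a_1$. Therefore
\[
J_{1j}=\frac\Lambda K(a_1-a_j+\zeta_j),\qquad
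\zeta_j=\bigl\langle\min\{2(u_j-r^\top u),\ (M-1)(a_1-a_j)\}\bigr\rangle .
\]
The minimum lies between $0$ and $2(u_j-r^\top u)$, so $|\zeta_j|\le4\|u\|$. Since $\sum_j(a_1-a_j)=Ka_1$, the first claim follows. We also have
\[
-u_j\zeta_j\le2\bigl\langle(u_j(r^\top u-u_j))_+\bigr\rangle
\le\tfrac12\bigl\langle(r^\top u)^2\bigr\rangle
\le\frac1{2(K-2)}\sum_{k\ne1,j}u_k^2 ,
\]
where the last step is Jensen's inequality. Summing over $j$ and using $-\sum_ju_j(a_1-a_j)=\|u\|^2$ yields
\begin{equation}\label{eq:top}
-\sum_{j>1}u_jJ_{1j}\le\frac{3\Lambda}{2K}\|u\|^2 .
\end{equation}

\noindent\textbf{Step 3: The remaining pairs.}
For $1<i<j$, the integrand in~\eqref{eq:J} is at most $\max\{a_i+a_j-2r^\top a,\ a_j-a_i\}$, which is convex in $r$. Hence
\[
(a_i-a_j)J_{ij}\le\frac{\Lambda}{K(K-2)}\sum_{k\ne i,j}(a_i-a_j)\max\{a_i+a_j-2a_k,\ a_j-a_i\}.
\]
The term $k=1$ is non-positive. Group the other terms by triples in $\{2,\dots,K\}$. A triple with upper gap $d_1$ and lower gap $d_2$ contributes
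\[
d_1(d_1+2d_2)-d_2^2+(d_1+d_2)(d_1-d_2)\le d_1^2+d_2^2+(d_1+d_2)^2 .
\]
The right side is the sum of its three squared differences. Each pair lies in $K-3$ triples, and $\sum_{1<i<j}(a_i-a_j)^2=(K-1)\|u\|^2$. Thus
\begin{equation}\label{eq:rest}
\sum_{1<i<j}(a_i-a_j)J_{ij}\le\frac\Lambda K\,\frac{(K-3)(K-1)}{K-2}\|u\|^2\le\frac{(K-2)\Lambda}{K}\|u\|^2 .
\end{equation}
The left sides of~\eqref{eq:top} and~\eqref{eq:rest} add up to $u^\top V(a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
Along a trajectory put $m=\max_ka_k$ and $d=\dist(a,\mathcal R)$. At almost every time, $\dot m$ equals the derivative of any maximal coordinate. In the notation above, $\dot m=V_1$ and $\frac{d}{dt}d^2=2u^\top V$. Integrating Lemma~\ref{lem:flux} gives
\[
d(t)\le d(0)e^{(1-1/(2K))\tau},\qquad |e^{-\tau}m(t)-m(0)|\le8K\,d(0).
\]
The Gaussian initialisation has $\EE(m(0)-8Kd(0))_+^2=c\sigma^2$ with $c>0$. Since $\beta^2=\EE[d^2+\frac K{K-1}m^2]$, the first two claims follow.

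Let $a'$ be the nearest point of $\mathcal R$ to $a$, with ties broken uniformly. By symmetry,
\[
\EE\bigl[a'|h^\top a'|\bigr]=\frac{\EE\|a'\|^2}{K-1}\Pi|h|,\qquad \EE\|a'\|^2=\beta^2-\EE d^2 .
\]
Finally $\bigl\|a|h^\top a|-a'|h^\top a'|\bigr\|\le2\|a\|d$, so the Cauchy--Schwarz inequality gives~\eqref{eq:decode}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Step 1: Locating the transition.}
If $\tau$ were bounded, then $\beta$ would be bounded, and Lemma~\ref{lem:theta} would bound $\dot\tau$ below. Hence $\tau\to\infty$. Define $t_\star$ by $\tau(t_\star)=\log(1/\sigma)$. On $[0,t_\star]$ we have $\beta\le C$, so $\theta\ge c$, $\Lambda\ge c$ and
\begin{equation}\label{eq:before}
\beta(t)\le Ce^{-c(t_\star-t)}.
\end{equation}
Since $\dot\theta=-R'(\theta)+O(\beta^2)$, strong convexity gives
$\frac d{dt}|\theta-\theta_\star|\le-\lambda|\theta-\theta_\star|+C\beta^2$.
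Therefore $\int_0^{t_\star}(|\theta-\theta_\star|+\beta^2)\le C$. We also have $|\Lambda-\Lambda_\star|\le C(|\theta-\theta_\star|+\beta^2)$. Integrating this bound shows that $|t_\star-T_\sigma|\le C$.

\medskip\noindent\textbf{Step 2: Before the transition.}
By~\eqref{eq:ball},
\[
\Acc_{\rm rob}\ge\Psi\bigl(\mu-2\et-2\et\beta^2/\theta\bigr)-o_\PP(1).
\]
By~\eqref{eq:fgsm}, $\Acc_{\rm FGSM}=\Psi(\mu-2\eps)+O(\beta^2/\theta)+o_\PP(1)$. With~\eqref{eq:before}, this proves (i) for large $s$.

\medskip\noindent\textbf{Step 3: After the transition.}
Fix $M>0$. While $\tau\le\tau(t_\star)+M$ we have $\beta\le Ce^M$, so $\Lambda$ is bounded below in terms of $M$. Thus there is $s(M)$ such that $\tau\ge M$ and $\beta\ge ce^M$ for all $t\ge T_\sigma+s(M)$.

Choose $Z$ with $\PP(\|z\|>Z)\le\delta/2$. On $\{\|z\|\le Z\}$, equations~\eqref{eq:key} and~\eqref{eq:hmin} give $h^k_k-|h^k_j|\ge c_Z>0$ for all $j\ne k$. Let $\eps'\in\{\eps,\et\}$. By~\eqref{eq:fgsm} and~\eqref{eq:decode},
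\[
f_k(x^{k,\eps'})-f_j(x^{k,\eps'})\ge\frac{\eps'\bar\eps\beta^2}{\eps(K-1)}\bigl(c_Z-Ce^{-M/(2K)}\bigr)-C(Z+1)-o_\PP(1).
\]
For large $M$ the deterministic part is at least one. So $x^{k,\eps'}$ is assigned to class $k$, for every $k$. Taking $k=y$ and $\eps'=\eps$ bounds $\Acc_{\rm FGSM}$. Taking $k\ne y$ and $\eps'=\et$ bounds $\Acc_{\rm rob}$. This proves (ii).

Part (iii) follows from~\eqref{eq:clean} and $\theta>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:proxy}}\label{app:proxy}
Fix a horizon $T$. On $[0,T]$, both $\theta$ and $\beta$ are bounded above and away from zero. Constants may now depend on $T$ and $\sigma$. They do not depend on $N$, $p$ or the small constant $\iota$ fixed in Step~6.

\begin{proof}
\textbf{Step 1: The comparison path.}
Let $\bar A(t)$ be obtained by evolving each column of $A(0)$ under $\dot a=V(a)$. Since $V$ is positively homogeneous, the columns of $\sqrt N\bar A(t)$ are independent copies of $a(t)$. Writing $\bar A_r$ for the columns of $\bar A$, put
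\[
\omega=\sup_{t\le T}\Bigl[\Bigl(\sum_r\|\bar A_r\|^3\Bigr)^{1/3}
+\Bigl\|\bar A\bar A^\top-\frac{\beta^2\Pi}{K-1}\Bigr\|
+\sup_{\|h\|=1}\bigl\|\bar\eps\bar A|\bar A^\top h|-b(h)\bigr\|\Bigr].
\]
The first term is $O_\PP(N^{-1/6})$. The other two are deviations of averages of independent functions of $(t,h)$ with integrable Lipschitz constants. By the uniform law of large numbers, $\omega\to0$ in probability as $N\to\infty$. We condition on $A(0)$, so $\omega>0$ is fixed while $p\to\infty$.

Let $L_0$ consist of the first $K$ columns of $L$. For $j>K$ let $w_j$ be column $j$ of $W$, and set $q_j=pL_j=p\Theta_j+\gamma Aw_j$. Training keeps all columns of $\Theta$ and $A$ zero-sum. With $\rms$ denoting the root mean square over $j>K$, define
\[
D=\omega+\bigl\|(L_0,\gamma,A)-(\theta\Pi,\beta,\bar A)\bigr\|_F,
\qquad Q=\rms_j\|q_j\| .
\]
Initially $D=\omega$ and $Q=0$. Steps 2--6 estimate the mean update, divided by $\eta$, in the region
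\begin{equation}\label{eq:region}
D<\iota,\qquad\max_{j>K}\|q_j\|<\iota .
\end{equation}
We call this quantity the drift.

\medskip\noindent\textbf{Step 2: Simplifications at large $p$.}
Here $o(1)$ refers to $p\to\infty$ at fixed $N$, uniformly over~\eqref{eq:region} and over $j$. Since $D\ge\omega$, such terms can be absorbed into $D^3$.

Almost surely, each point of $\{\pm1\}^N$ occurs among the $w_j$ with frequency $2^{-N}+o(1)$. Condition on such a $W$. Then $WW^\top/p\to I_N$. Given $(y,z)$, the vector $Wx/\sqrt p$ is Gaussian and converges to $\NN(0,I_N)$ in total variation. We can therefore couple $\sign(Wx)$ to a uniform $\xi\in\{\pm1\}^N$, independent of $(y,z)$, so that they agree with probability $1-o(1)$.

The vectors $Wx/p$ and $p^{-1}\sum_{j>K}q_jx_j$ tend to zero in mean square. We discard an event of probability $o(1)$, outside which both are $o(1)$ and $\sign(Wx)=\xi$. Every quantity integrated below has bounded fourth moment, so this changes expectations by $o(1)$. In particular,
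\begin{equation}\label{eq:cleanp}
f(x)=L_0z+o(1).
\end{equation}

Let $\hat h$ be the normalisation of $e_y-S(L_0z)$, and let $v=\gamma A^\top\hat h$. These depend on the sample only through $(y,z)$. By the definition of $D$,
\[
\|\hat h-h\|\le CD\|z\|,\qquad
\|v\|=\frac{\beta^2}{\sqrt{K-1}}+O(D),\qquad
\|v\|_\infty\le\|v\|_3\le CD .
\]
For small $\iota$, both $\gamma$ and $\|v\|$ are bounded below. Differentiating~\eqref{eq:net} shows that, for $j>K$,
\[
\tilde x_j=x_j-\eps s_j,\qquad
s_j=\sign\bigl(\hat h^\top q_j+v^\top(\xi\odot w_j)+o(1)\bigr).
\]
Put $\chi(w)=\sign(v^\top w)$ and $s_j^0=\chi(\xi\odot w_j)$.

\medskip\noindent\textbf{Step 3: Three estimates on the cube.}
These are variants of standard facts about threshold functions~\cite{odonnell}. Let $w$ be uniform on $\{\pm1\}^N$. The Berry--Esseen theorem bounds both the Kolmogorov and the Wasserstein-1 distance between $u^\top w/\|u\|$ and $\NN(0,1)$ by $C\|u\|_3^3/\|u\|^3$~\cite{cgs}. With $\Phi$ the standard normal distribution function, we claim:
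\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\PP(v^\top w\le m)=\Phi(m/\|v\|)+O(D^3)$, uniformly in $m$;
\item $\EE[w\chi(w)]=\sqrt{2/\pi}\,v/\|v\|+O(D^{3/2})$ in Euclidean norm;
\item every Fourier coefficient of $\chi$ is $O(D)$.
\end{enumerate}
Claim (a) is the Kolmogorov bound. For (b), note that $\EE[w\chi(w)]$ is a subgradient at $v$ of the convex function $u\mapsto\EE|u^\top w|$. If $\|d\|=D^{3/2}$, the Wasserstein bound gives
\[
d^\top\EE[w\chi(w)]\le\EE|(v+d)^\top w|-\EE|v^\top w|\le\sqrt{2/\pi}\,\frac{d^\top v}{\|v\|}+CD^3 .
\]
Maximising over the direction of $d$ proves (b). For (c), the constant coefficient vanishes because $\chi$ is odd. A coefficient involving coordinate $r$ is bounded by the probability that flipping $w_r$ changes $\chi$. This is at most $\PP(|v^\top w|\le2|v_r|)$, which is $O(D)$ by (a).

\medskip\noindent\textbf{Step 4: The perturbed forward pass.}
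If $s_j\ne s_j^0$, then $|v^\top(\xi\odot w_j)|\le\|q_j\|+o(1)$. Let $F$ be the average of $|s_j-s_j^0|$ over $j>K$. Apply (a), first averaging over $\xi$ and then over $j$, to obtain
\begin{equation}\label{eq:flips}
\EE\bigl[|s_j-s_j^0|\bigm|y,z\bigr]\le C(\|q_j\|+D^3),
\qquad F\le C\iota\quad\text{for every }\xi .
\end{equation}
The error term $\Xi=De^{C\|z\|}+\sqrt F+Q$ therefore satisfies
\begin{equation}\label{eq:Xi}
(\EE\,\Xi^2)^{1/2}\le C(D+\sqrt Q),\qquad \Xi\le C\sqrt\iota\,e^{C\|z\|}.
\end{equation}

A signal coordinate $k$ is perturbed by $-\eps\sign(\theta h_k+O(D(1+\|z\|)))$. By~\eqref{eq:hmin}, this equals $-\eps\sign h_k$ unless $De^{C\|z\|}\ge c$. So the signal part of $\tilde x$ is $\tilde z+O(\Xi)$.

Since $\|W\|\le2\sqrt p$, replacing $s_j$ by $s_j^0$ changes $W\tilde x/p$ by $O(\sqrt F)$. The average of $w_js_j^0$ over $j$ is $\xi\odot\EE[w\chi(w)]+o(1)$. Hence (b) gives
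\begin{equation}\label{eq:features}
\gamma W\tilde x/p=-\bar\eps\,\xi\odot(\bar A^\top h)+O(\Xi).
\end{equation}
The background contributes at most $\eps Q+o(1)$ to the norm of $L\tilde x$. Writing $\hat g=e_y-S(f(\tilde x))$, we conclude that
\begin{equation}\label{eq:logits}
f(\tilde x)=\theta\Pi\tilde z+b(h)+O(\Xi),\qquad \hat g=g+O(\Xi).
\end{equation}

\noindent\textbf{Step 5: Drift of $(L_0,\gamma,A)$.}
The penalty on $B$ contributes $o(1)$. Up to this error, the drifts of $\Theta$, $A$ and $\gamma$ are
\[
\EE[\hat g\tilde x^\top]-\lambda\Theta,\qquad
2\,\EE\bigl[\hat g\,(\gamma W\tilde x/p)_+^\top\bigr],\qquad
\frac2\gamma\,\EE\bigl[\hat g^\top A(\gamma W\tilde x/p)_+\bigr].
\]
The matrix $L_0$ and its drift agree with those of the first $K$ columns of $\Theta$, up to $o(1)$. Substitute~\eqref{eq:features} and~\eqref{eq:logits}, and use $2\EE_\xi(-\xi\odot u)_+=|u|$. With~\eqref{eq:sym} and the identity $\beta\dot\beta=\EE[g^\top b(h)]$, this gives
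\begin{equation}\label{eq:slow}
\Bigl\|\text{drift of }(L_0,\gamma,A)-\frac d{dt}(\theta\Pi,\beta,\bar A)\Bigr\|_F\le C(D+\sqrt Q).
\end{equation}

\noindent\textbf{Step 6: Drift of the background weights.}
For $j>K$ we have $\Theta_j=o(1)$ and $\EE[gx_j]=0$. The drift of $q_j$, divided by $p$, is thus
\[
-\eps\,\EE[gs_j]-\eps\,\EE[(\hat g-g)(s_j-s_j^0)]+E_j+o(1),
\qquad E_j:=\EE[(\hat g-g)(x_j-\eps s_j^0)].
\]
For the first term, (a) gives $\EE[s_j\mid y,z]=2\Phi(\hat h^\top q_j/\|v\|)-1+O(D^3)$. Linearising $\Phi$ and using~\eqref{eq:sym},
\[
\eps\,\EE[gs_j]=\nu q_j+O(\iota\|q_j\|+D^3),
\qquad \nu(t)=\frac{\bar\eps\,\EE[g^\top h]}{(K-1)\beta^2}.
\]
The vectors $g$ and $h$ have the same sign pattern, so $\nu\ge c$ on $[0,T]$. By~\eqref{eq:flips} and the pointwise bound in~\eqref{eq:Xi}, the second term has norm at most $C\sqrt\iota(\|q_j\|+D^3)$.

For the third term, the Cauchy--Schwarz inequality gives $\|E_j\|\le C(D+\sqrt Q)$. Averaging over $j$ gains a further factor $D$:
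\[
\rms_j\|E_j\|\le CD(D+\sqrt Q).
\]
Indeed, the $x_j$ are orthonormal, so by Bessel's inequality their contribution is $o(1)$. Given $(y,z)$, the contribution of $s_j^0$ is $-\eps$ times the convolution of $\chi$ with $\xi\mapsto\EE[\hat g-g\mid y,z,\xi]$, evaluated at $w_j$. The $w_j$ are equidistributed, so Parseval's identity, (c) and~\eqref{eq:Xi} give the bound.

Fix $\iota$ so small that the errors proportional to $\|q_j\|$ total at most $\nu\|q_j\|/2$. Then $H_j:=p^{-1}(\text{drift of }q_j)+\nu q_j$ satisfies
\begin{equation}\label{eq:fast}
\|H_j\|\le\frac\nu2\|q_j\|+C(D+\sqrt Q),
\qquad
\rms_j\|H_j\|\le\frac\nu2Q+CD(D+\sqrt Q).
\end{equation}

\noindent\textbf{Step 7: Closing the estimates.}
Fix $N$ and a large $p$, and stop SGD when it leaves~\eqref{eq:region}. The stopped process is the sum of a uniformly Lipschitz drift term and a martingale of variance $O(\eta)$. By Doob's inequality and the Arzel\`a--Ascoli theorem, it is tight as $\eta\to0$, and every limit is a Lipschitz path. The bounds~\eqref{eq:slow} and~\eqref{eq:fast} are convex constraints on the drift which vary continuously with the state and time. They therefore hold for the derivative of any limit path, at almost every time before it exits.

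Along such a path, using $CD\sqrt Q\le\nu Q/4+C'D^2$,
\[
\dot D\le C(D+\sqrt Q),\qquad
\frac1p\dot Q\le-cQ+CD^2,\qquad
\frac1p\frac d{dt}\|q_j\|\le-c\|q_j\|+C(D+\sqrt Q).
\]
Let $D^*$ be the running maximum of $D$. The second inequality gives $Q\le C(D^*)^2$, and the third then gives $\|q_j\|\le CD^*$. The first becomes $\dot D\le CD^*$, so $D^*\le\omega e^{CT}$ by Gr\"onwall's inequality. If $\omega$ is small, no limit path approaches the boundary of~\eqref{eq:region}. Hence $D$ and $Q$ tend to zero in probability in the iterated limit, uniformly on $[0,T]$.

This proves the convergence of $\gamma$ and $\|A\|_F$, and~\eqref{eq:cleanp} gives~\eqref{eq:clean}. Steps 2--4 apply equally to an attack with any label $k$ and radius $\eps'$, and so~\eqref{eq:logits} gives~\eqref{eq:fgsm}. Finally, if $\|x'-x\|_\infty\le\eps'$, then
\[
\|f(x')-L_0z'\|\le\eps'Q+\gamma\|A\|_F\,\eps'\|W\|/\sqrt p+o_\PP(1),
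\]
which gives~\eqref{eq:ball}.
\end{proof}

\section{Proofs for general data and exact training}
\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}
\begin{proof}
In this proof, $h$ is the normalisation of $e_y-S(f(x))$ and $g=e_y-S(f(\tilde x))$, where $\tilde x=(\tilde z,\tilde n)$ is the FGSM point. We stop training if $\alpha$ leaves a large compact subset of $(0,\infty)^K$.

Half-spaces form a VC class, so the uniform law of large numbers gives
$p^{-1}W\sign(W^\top v)\to\sqrt{2/\pi}\,v/\|v\|$, uniformly over $v\ne0$. The attack is $\tilde n=n-\eps\sign(W^\top v)$ with $v=\sign(Wn)\odot\alpha\odot h$. Since $Wn/p\to0$, the drift of $\alpha$ is
\[
\EE\bigl[g\odot|W\tilde n|/p\bigr]=\eps\sqrt{2/\pi}\;\EE\Bigl[\frac{g\odot\alpha\odot|h|}{\|\alpha\odot h\|}\Bigr]+o(1).
\]
The clean logits are bounded outside an event of probability $o(1)$, and there~\eqref{eq:key} gives $g^\top|h|\ge c\,g_y$. So the drift of $\sum_k\log\alpha_k$ is at least $c\,\EE[g_y]/\|\alpha\|-o(1)$. By convexity and non-negativity of the loss, the drift of $\|\alpha\|^2/2$ is
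\[
\EE\bigl[g^\top(f(\tilde x)-f_0(\tilde z))\bigr]\le\EE\,\ell(f_0(\tilde z),y)\le C .
\]

Sum over iterations. The martingale and second-order terms vanish as $\eta\to0$, leaving
\[
\|\alpha(t)\|^2\le C(1+t),\qquad
\sum_k\log\frac{\alpha_k(t)}{\alpha_k(0)}\ge c\int_0^t\frac{\EE[g_y]}{\|\alpha\|}-o_\PP(1).
\]
These bounds confine $\alpha$ to a compact subset of $(0,\infty)^K$ on $[0,T]$, so the stopping can be removed. They also give $\int_0^T\EE[g_y]\le C\sqrt T\log T$.

A misclassified FGSM point has $g_y\ge1/2$, so $1-\Acc_{\rm FGSM}\le2\EE[g_y]$. If the prediction is constant on the ball about $x$, then $x^{k,\eps}$ is not assigned to class $k$ for at least one $k$. That label has conditional probability at least $\pi_0$. Hence $\pi_0\Acc_{\rm rob}\le1-\Acc_{\rm FGSM}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
\begin{proof}
Constants here do not depend on $\sigma$ or $t$. Let $\mathcal J(\Theta,B)$ be the expected worst-case loss plus the penalty. It is convex in $(\Theta,B)$. Put $\Theta_\star=(\theta_\star\Pi,0)$ and $\mathcal J_\star=\mathcal J(\Theta_\star,0)$. For this classifier, $\tilde z$ is a worst-case perturbation.

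\medskip\noindent\textbf{Step 1: Two inequalities along training.}
The drift is minus a subgradient of $\mathcal J$, viewed as a function of $(\Theta,\gamma,A)$. As in Step~7 of Appendix~\ref{app:proxy}, limit paths as $\eta\to0$ solve the subgradient inclusion. A convex function composed with a smooth map is subdifferentially regular, and such a function is non-increasing along these paths~\cite[Section~5]{davis}. Thus
\[
\mathcal J(t)\le\mathcal J(0)\le\mathcal J_\star+C\sigma^2.
\]
Let $U=\frac12\|\Theta-\Theta_\star\|_F^2+\frac14(\gamma^2+\|A\|_F^2)$, so that $U(0)=\sigma^2/2+o_\PP(1)$. Since $B$ is bilinear in $(\gamma,A)$, there is a subgradient $(G_\Theta,G_B)$ of the convex function $\mathcal J$ with
\[
\dot U=-\langle G_\Theta,\Theta-\Theta_\star\rangle-\langle G_B,B\rangle\le\mathcal J_\star-\mathcal J .
\]

\noindent\textbf{Step 2: A lower bound on $\mathcal J$.}
Let $d=d(y)$ be supported on the background, with $\|d\|_\infty\le\eps$. Let $x'$ be $x+d$ with its signal replaced by $\tilde z$, and write $f_{\rm hid}(x')=f(x')-\Theta x'$. Bound the worst-case loss below by the loss at $x'$, and then by its tangent at the logits $\theta_\star\Pi\tilde z$. We have $\EE[g_\star\tilde z^\top]=\lambda\theta_\star\Pi$, and $\EE[g_\star x_j]=0$ for $j>K$. Therefore
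\begin{equation}\label{eq:lower}
\mathcal J\ge\mathcal J_\star-\EE\bigl[g_\star^\top(\Theta d+f_{\rm hid}(x'))\bigr].
\end{equation}

\noindent\textbf{Step 3: Conclusion.}
Take $d=0$. While $U\le1$ we have $\EE\|f_{\rm hid}(x')\|=o(1)$, so $\dot U\le o(1)$. Hence $U(t)\le\sigma^2$ with high probability. It follows that $\|\Theta-\Theta_\star\|_F\le C\sigma$, and that $\|f_{\rm hid}\|\le C\sigma^2(1+\|Wx\|/p)$ on the balls of radii $\eps$ and $\et$ about $x$.

Next take $d_j=-\eps\sign\Theta_{yj}$. By symmetry, $\EE[g_\star\mid y]$ is a positive multiple of $\Pi e_y$. Then~\eqref{eq:lower} and Step~1 give $\sum_{k}\sum_{j>K}|\Theta_{kj}|\le C\sigma^2$. Consequently,
\[
\sup_{\|x'-x\|_\infty\le\et}\|f(x')-\Theta_\star x'\|\le\|(\Theta-\Theta_\star)x\|+C\sigma+o_\PP(1).
\]
The first term on the right has mean square at most $C\sigma^2$. The robust margin of $\Theta_\star$ is $\theta_\star(z_y-\max_{k\ne y}z_k-2\et)$. It has a continuous law and is positive with probability $\Psi(\mu-2\et)$. Choosing $\sigma_0$ small completes the proof.
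\end{proof}

\end{document}
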